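\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}

\title{A short proof that the $k$-monotone maximum likelihood estimator
is unique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seregin's theorem on the uniqueness and the support of the $k$-monotone
maximum likelihood estimator is proved by an elementary induction on $k$.
The proof needs neither multiplicities of zeroes nor the Schoenberg--Whitney
theorem.
\end{abstract}

\section{Introduction}

A density on $(0,\infty)$ is $k$-monotone if it can be written as
$$
f_G(x)=\int_0^{\infty}\frac{k(y-x)_+^{k-1}}{y^k}\,dG(y)
$$
for a probability measure $G$ on $(0,\infty)$. Given observations
$X_1,\dots,X_n$, a maximum likelihood estimator (MLE) is a density of this
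form which maximizes $\prod_i f_G(X_i)$.

For $k=1$ the MLE is the Grenander estimator. Uniqueness is due to
\citet{GJW} for $k=2$, to \citet{Bal} for $k=3$, and to \citet{Jew} in the
limiting case of completely monotone densities; see \citet{BW} for the
statistical theory with general $k$. The results of \citet{LR} cover strictly
totally positive kernels, and the present kernel is not one of them.
\citet{Ser} proved uniqueness for all $k\ge2$. Here is his theorem, stated
for a fixed sample.

\begin{Thm}\label{thm}
Let $k\ge2$ be an integer and let $X_1,\dots,X_n$ be positive numbers, with
ties allowed. Exactly one probability measure $\hat G_n$ on $(0,\infty)$
maximizes $\prod_i f_G(X_i)$. Its support consists of $m\le n$ points
$Y_1<\dots<Y_m$, with $Y_m>X_{(n)}$. There are order statistics
$X_{(i_1)}<\dots<X_{(i_m)}$ such that
$$
X_{(i_j)}<Y_j<X_{(i_{j+k})},\qquad 1\le j\le m,
$$
where $X_{(i_l)}$ means $+\infty$ if $l>m$. In particular, all this holds
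with probability $1$ for an i.i.d.\ sample from a $k$-monotone density.
\end{Thm}

Like Seregin's proof, the one below starts from the first order condition of
\citet{Lin}, which confines every maximizing measure to the zeroes of a
piecewise polynomial $p$. Seregin then counts zeroes with multiplicities,
first for $p$ and then for the difference of two MLEs. He applies the
determinant criterion of \citet{SW} in one direction to get uniqueness, and
in the other to get the interlacing inequalities.

We replace these four steps by one observation. If $p$ alternates in sign,
then so does $p'$, at intermediate points. The determinant needed for
uniqueness is an integral, over all choices of intermediate points, of the
same determinant with $k$ lowered by one. The problem therefore descends to
$k=1$, where the matrix is triangular. This gives uniqueness, the bound
$m\le n$ and the interlacing at once.

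Each ingredient is classical. The function $p$ is a monospline, and repeated
differentiation is the usual way to relate the zeroes of a monospline to its
knots; see \citet{Joh} and \citet{KS}. The nonnegativity in
Lemma~\ref{lem-det} is contained in \citet{SW}. Formula~\eqref{eq-int} is an
instance of the composition formula of total positivity \citep{Kar}, and the
column operation used to prove it appears, for example, in
\citet[Proposition 3.1]{Ols}. The contribution of this note is to combine
these ingredients in one induction, Lemma~\ref{lem-main}. None of the cited
results is assumed.

\section{Proof}

Let $t_+^0$ equal $1$ for $t>0$ and $0$ for $t\le0$. Then $t_+^r$ is left
continuous for every integer $r\ge0$, and
$t_+^r=r\int_{-\infty}^t s_+^{r-1}\,ds$ for $r\ge1$. A bold letter
$\mathbf y$ denotes a vector with coordinates $0<y_1<\dots<y_m$, and we put
$y_j=0$ for $j\le0$. Define
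$$
D_k(\mathbf x,\mathbf y)=\det\big((y_j-x_l)_+^{k-1}\big)_{l,j=1}^m,
\qquad
B(\mathbf y)=\prod_{j=1}^m\,(y_{j-1},y_j).
$$

The first lemma carries positivity of this determinant from $k-1$ to $k$.

\begin{Lem}\label{lem-det}
We have $D_k\ge0$ for all $k\ge1$. If $k\ge2$ and
$D_{k-1}(\mathbf x,\mathbf t)>0$ for some $\mathbf t\in B(\mathbf y)$, then
$D_k(\mathbf x,\mathbf y)>0$.
\end{Lem}

\begin{proof}
For $k=1$ the $j$th column is a run of ones followed by zeroes, and the
length of the run is nondecreasing in $j$. Either some column vanishes, or
two columns coincide, or the lengths are $1,2,\dots,m$. Hence $D_1$ is $0$
or $1$.

For $k\ge2$, subtract column $j-1$ from column $j$, for $j=m,\dots,2$ in
turn. The $(l,j)$ entry is now
$(k-1)\int_{y_{j-1}}^{y_j}(s-x_l)_+^{k-2}\,ds$; this also holds for $j=1$,
because $x_l>0$. A determinant is linear in each column, so
\begin{equation}\label{eq-int}
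D_k(\mathbf x,\mathbf y)
=(k-1)^m\int_{B(\mathbf y)}D_{k-1}(\mathbf x,\mathbf s)\,d\mathbf s .
\end{equation}
By induction $D_k\ge0$. If the integrand is positive at $\mathbf t$, then by
left continuity of the entries it is positive on a small cube
$\prod_j(t_j-\varepsilon,t_j]\subset B(\mathbf y)$, and so the integral is
positive.
\end{proof}

The second lemma is the standard first order condition for mixtures
\citep{Lin}, with the function $p$ used by \citet{Ser}.

\begin{Lem}\label{lem-mle}
An MLE exists. There are $b_1,\dots,b_n>0$ such that, for every MLE $f_G$,
we have $f_G(X_i)=b_i$ for all $i$, and $G$ is concentrated on the set
$Z=\{y>0:p(y)=0\}$. Here
\begin{equation}\label{eq-p}
p(y)=y^k-\sum_{i=1}^n v_i\,(y-X_i)_+^{k-1}
\end{equation}
with $v_i=k/(nb_i)$. Moreover, $p\ge0$ on $(0,\infty)$.
\end{Lem}

\begin{proof}
The curve $\Gamma(y)=\big(ky^{-k}(y-X_i)_+^{k-1}\big)_{i=1}^n$, $y>0$, is
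continuous, vanishes for small $y$, and tends to $0$ as $y\to\infty$. Its
range is therefore compact, and so is the convex hull $C$ of the range. The
vectors $(f_G(X_i))_{i=1}^n=\int\Gamma\,dG$ lie in $C$, since $C$ is closed
and convex, and finitely supported measures $G$ give all of $C$. The product
$\prod_i z_i$ attains its maximum over $z\in C$ at some point $b$, so an MLE
exists. All $b_i$ are positive, because $\Gamma(y)$ has positive coordinates
for $y>X_{(n)}$.

For $z\in C$, the derivative of $\sum_i\log(b_i+t(z_i-b_i))$ at $t=0$ cannot
be positive. That is,
\begin{equation}\label{eq-foc}
\frac1n\sum_{i=1}^n\frac{z_i}{b_i}\le1 .
\end{equation}
If $z$ is also a maximizer, the ratios $z_i/b_i$ have geometric mean $1$ and
arithmetic mean at most $1$, so $z=b$. Taking $z=\Gamma(y)$ in
\eqref{eq-foc} gives $p(y)\ge0$. Finally, for an MLE $f_G$,
$$
\int y^{-k}p(y)\,dG(y)=1-\frac1n\sum_{i=1}^n\frac{f_G(X_i)}{b_i}=0,
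$$
and hence $G(Z)=1$.
\end{proof}

The third lemma is the main step. It assumes only that $p$ alternates in sign
in a weak sense. Unlike nonnegativity, this property passes to the
derivative.

\begin{Lem}\label{lem-main}
Let $k\ge1$ and let $p$ have the form \eqref{eq-p} with arbitrary real
coefficients $v_i$. Suppose that
$$
0<u_1<y_1<\dots<u_m<y_m
\quad\text{and}\quad
p(u_j)>0\ge p(y_j)\ \text{ for all } j.
$$
Then one can choose $x_1<\dots<x_m$ among the observations $X_1,\dots,X_n$ so
that
$$
D_k(\mathbf x,\mathbf y)>0
\quad\text{and}\quad
y_{j-k}<x_j<y_j\ \text{ for all } j.
$$
\end{Lem}

\begin{proof}
Let $k=1$. The interval $[u_j,y_j)$ contains an observation $x_j$, since
otherwise $p(y_j)-p(u_j)=y_j-u_j>0$. Then $y_{j-1}<x_j<y_j$, so the matrix is
triangular with unit diagonal and $D_1(\mathbf x,\mathbf y)=1$.

Let $k\ge2$ and assume the lemma for $k-1$. We have
$p(y)=k\int_0^y q(s)\,ds$, where
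$$
q(s)=s^{k-1}-\sum_{i=1}^n\frac{k-1}{k}\,v_i\,(s-X_i)_+^{k-2}
$$
has the form \eqref{eq-p} with $k-1$ in place of $k$. As $p(y_0)=p(0)=0$, the
value $p(u_j)$ exceeds both $p(y_{j-1})$ and $p(y_j)$ for every $j$. Hence
there are points
$$
w_j\in(y_{j-1},u_j),\quad t_j\in(u_j,y_j)
\qquad\text{with}\qquad q(w_j)>0>q(t_j).
$$
Apply the induction hypothesis to $q$ and $0<w_1<t_1<\dots<w_m<t_m$. It gives
observations $x_1<\dots<x_m$ with $D_{k-1}(\mathbf x,\mathbf t)>0$ and
$$
y_{j-k}\le t_{j-k+1}<x_j<t_j<y_j .
$$
Since $\mathbf t\in B(\mathbf y)$, Lemma~\ref{lem-det} gives
$D_k(\mathbf x,\mathbf y)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $b$, $p$, $Z$ and $\Gamma$ from Lemma~\ref{lem-mle} and its proof, and
let $y_1<\dots<y_m$ be any points of $Z$. The function $p$ is nonnegative,
and it vanishes identically on no interval, because each of its polynomial
pieces has leading term $y^k$. So each interval $(y_{j-1},y_j)$ contains a
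point $u_j$ with $p(u_j)>0$, and Lemma~\ref{lem-main} applies.

Up to a positive factor and the order of rows, $D_k(\mathbf x,\mathbf y)$ is
an $m\times m$ minor of the matrix with columns
$\Gamma(y_1),\dots,\Gamma(y_m)$. Thus the vectors $\Gamma(y)\in\mathbb R^n$,
$y\in Z$, are linearly independent, and $Z$ has at most $n$ points. By
Lemma~\ref{lem-mle}, every maximizing measure $G$ is concentrated on $Z$ and
satisfies
$$
\sum_{y\in Z}G(\{y\})\,\Gamma(y)=b .
$$
By independence this equation determines $G$. So $\hat G_n$ is unique and has
at most $n$ support points.

Now let the points $y_j$ be the support points $Y_1<\dots<Y_m$ of $\hat G_n$,
and write $X_{(i_j)}$ for the observation $x_j$ given by
Lemma~\ref{lem-main}. The inequalities in that lemma give $X_{(i_j)}<Y_j$ for
all $j$, and $Y_j<X_{(i_{j+k})}$ whenever $j+k\le m$. Finally $Y_m>X_{(n)}$,
because the MLE is positive at $X_{(n)}$ and vanishes on $[Y_m,\infty)$.
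\end{proof}

\end{document}
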